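\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\cD{\mathcal{D}}
\def\cS{\mathcal{S}}
\def\cX{\mathcal{X}}
\def\cZ{\mathcal{Z}}
\newcommand{\enc}{\mathtt{enc}}
\newcommand{\dec}{\mathtt{dec}}
\newcommand{\LCB}{\mathrm{LCB}}
\newcommand{\vol}{\operatorname{vol}}

\title{A Volume Argument for the Regret of\\ Black-Box Optimization with Implicit Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Black-box optimization under implicit constraints can be carried out in a learned latent space. For their algorithm \texttt{CageBO}, Xing, Lee, Liu and Zhu state the expected regret bound $\widetilde O(\sqrt{T\gamma_T}+\sqrt d\,(n+T)^{d/(d+1)})$, which they derive from the GP-UCB theorem and a nearest-neighbor covering estimate. This paper gives a short, self-contained proof that needs neither. A lower confidence bound can overshoot the minimum of a Lipschitz function only by failing on a set of substantial volume, and by Fubini's theorem the expected volume of that set is at most one Gaussian tail probability. The proof uses no grid and no union bound, and it yields explicit constants with no dependence on $n$.
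\end{abstract}

\section{Introduction}

In many policy problems, such as drawing police districts, a plan is expensive to evaluate and must obey rules that can be checked but are hard to write down. \citet{xing} address this setting with \texttt{CageBO}. The algorithm runs Bayesian optimization in the latent space of an autoencoder and replaces each infeasible proposal with the nearest known feasible decision. Their main theorem bounds its expected cumulative regret.

Their proof has two ingredients, and each brings a difficulty. (1) The latent search is handled by quoting Theorem~1 of \citet{srinivas}. That is a high-probability result for a finite domain, whereas the claim concerns an expectation and a possibly continuous domain. (2) The replacement step is charged separately, through a partition into boxes and a lemma on nearest neighbors. That lemma concerns independent samples, whereas the algorithm generates its points adaptively.

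Both ingredients can be removed. The latent objective is defined with the replacement step already applied, so that step needs no separate charge. For the latent search, the confidence bound need not hold everywhere at once. It is enough that it fails on a set of small volume, and the expected volume can be computed one point at a time.

\medskip\noindent\textbf{Contributions.}
\begin{enumerate}
\item We prove the regret bound from a Gaussian tail estimate, the volume of a ball and a determinant identity. No regret theorem or covering lemma is quoted.
\item The proof applies to finite and continuous search sets alike and to every logarithmic schedule $\beta_t\ge2\log t$, including the one in the original analysis. It replaces $n+T$ by $T$ and allows the Lipschitz constant to be random.
\item We settle separately the cases that the wording of the original theorem admits but its quoted GP-UCB result does not, such as non-Gaussian noise and constant $\beta$.
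\end{enumerate}

\noindent\textbf{Related work.}
The analysis of confidence bounds through information gain is due to \citet{srinivas}. Lemma~\ref{lem:info} is theirs, and we include its proof. Splitting Bayesian regret at the confidence bound follows \citet{russo}. The closest earlier result is Theorem~B.1 of \citet{takeno23}, which gives expected regret $O(\sqrt{T\beta_T\gamma_T})$ for GP-UCB. On a compact convex domain, it takes $\beta_t$ of order $d\log t$, refines a grid in every round, and sums expected overshoots over the grid. Our volume argument takes the place of that construction. More recently, \citet{mandl} use per-round confidence events on a grid for drifting objectives, and \citet{zheng} obtains sharper rates for specific kernels through a longer localization analysis.

For latent-space optimization, regret is studied by \citet{grosnit} and by \citet{long}, who isolate the error caused by an imperfect representation. We know of no other proof of the theorem of \citet{xing}.

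Shrinking a convex set toward an optimizer to bound a volume from below is a classical device, used in random search by \citet{zabinsky} and for universal portfolios by \citet{blum}. What we add is its application to the set on which a confidence bound fails, which we have not seen elsewhere.

\section{Preliminaries}\label{sec:prelim}

\textbf{Problem setup.}
An objective $f$ on $\cX\subseteq[0,1]^d$ is to be minimized over a feasible region $\cS\subseteq\cX$. From $n$ labeled decisions, \texttt{CageBO} learns an encoder $\enc:\cX\to\cZ\subseteq\R^d$, a decoder $\dec:\cZ\to\cX$, and a search set $\hat Z\subseteq\cZ$. The search set is the support of a distribution on $\R^d$, so it is closed. We condition throughout on these objects and on the initial design.

The post-decoder $\psi$ fixes every feasible decision and sends an infeasible one to its nearest neighbor in the finite set $\cD_f$ of known feasible decisions. The latent objective is
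\[
g(z)=f(\psi(\dec(z))).
\]
In round $t$, the algorithm selects $z_t\in\hat Z$ and evaluates the decision $x_t=\psi(\dec(z_t))$. It adds $\dec(z_t)$ to $\cD_f$ if that point is feasible. Whether or not a replacement occurs, $f(x_t)=g(z_t)$.

We keep two conventions of the original analysis. First, $g$ is a single function throughout the run. On a connected latent space this already follows from continuity, even though $\cD_f$ grows (Lemma~\ref{lem:fixed}). Second, the optimal value $f(x_*)$ equals $g(z_*)$ for some $z_*\in\hat Z$, which then minimizes $g$. The cumulative regret is therefore
\begin{equation}\label{eq:regret}
R_T=\sum_{t=1}^T\big(f(x_t)-f(x_*)\big)=\sum_{t=1}^T\big(g(z_t)-g(z_*)\big).
\end{equation}
The regret calculation of \citet{xing} starts from this same identity.

\medskip\noindent\textbf{Bayesian optimization.}
The surrogate model uses the prior $\mathrm{GP}(\mu,k)$ of $g$, scaled so that $k(z,z)\le1$, and a noise variance $\sigma^2>0$. Let $(Z,Y)$ be the latent points and observations available before round $t$, including the initial ones, and put $A=K(Z,Z)+\sigma^2I$, where $K$ denotes a kernel matrix. The surrogate computes
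\begin{equation}\label{eq:posterior}
\begin{aligned}
\mu_t(z)&=\mu(z)+K(z,Z)A^{-1}(Y-\mu(Z)),\\
\sigma_t^2(z)&=k(z,z)-K(z,Z)A^{-1}K(Z,z).
\end{aligned}
\end{equation}
The point $z_t$ minimizes $\LCB_t(z)=\mu_t(z)-\sqrt{\beta_t}\,\sigma_t(z)$ over $\hat Z$, with ties broken measurably.

By \emph{Gaussian noise} we mean the observation model behind \eqref{eq:posterior}: each observation is the value of $g$ at its latent point plus an independent $\mathcal N(0,\sigma^2)$ error. Since each query is determined by the past, the choice of queries contributes nothing to the likelihood. Thus, given the history before round $t$,
\begin{equation}\label{eq:law}
g(z)\sim\mathcal N\big(\mu_t(z),\sigma_t^2(z)\big)\qquad\text{for each fixed $z$ and for $z=z_t$.}
\end{equation}
The maximum information gain is $\gamma_T=\sup_{W\in\hat Z^T}\frac12\log\det(I+\sigma^{-2}K(W,W))$. We write $C_\sigma=2/\log(1+\sigma^{-2})$ and $a_+=\max\{a,0\}$.

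\section{Proposed Method}

The proof compares both $g(z_t)$ and $g(z_*)$ with the smallest confidence bound, $\ell_t=\LCB_t(z_t)$. It has three steps: (1) If $g(z_*)$ lies well below $\ell_t$, then so do the values of $g$ on a set of large volume. (2) That volume is small on average. (3) The gaps between $g(z_t)$ and $\ell_t$ are controlled by the information gain.

\subsection{Failure Volume}

Suppose that $\hat Z$ has diameter at most $D>0$. Because $\hat Z$ may have volume zero, we measure its subsets from a surrounding ball. Let $B\supseteq\hat Z$ be a closed ball of radius $D$ in $\R^d$. For $u\in B$, let $\Pi(u)$ be the nearest point of $\hat Z$, taking the lexicographically first in case of a tie. The \emph{failure volume} in round $t$ is
\begin{equation}\label{eq:V}
V_t=\frac{\vol\{u\in B:\ g(\Pi(u))<\ell_t\}}{\vol B}\in[0,1].
\end{equation}
These objects appear only in the analysis. The algorithm is unchanged.

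\subsection{Theoretical Analysis}

\citet{xing} make two assumptions. Distances between latent points are at most $C_p$ times the distances between the decisions they encode, and $g$ is a draw from the prior whose Lipschitz constant $L$ is at most $C_g$. We weaken the last condition to $\E[L^2]\le C_g^2$. The formal assumptions and all proofs are in the appendix.

\begin{theorem}\label{thm:main}
Under these assumptions, with Gaussian noise and any deterministic nondecreasing schedule $\beta_t\ge2\log t$, \texttt{CageBO} satisfies
\begin{equation}\label{eq:main}
\E[R_T]\le\sqrt{C_\sigma(1+\beta_T)\,T\gamma_T}+8\,C_pC_g\sqrt d\;T^{\frac d{d+1}}.
\end{equation}
In particular, if $\beta_T$ is logarithmic in $T$, then for every $n$,
\[
\E[R_T]=\widetilde O\big(\sqrt{T\gamma_T}+\sqrt d\,(n+T)^{\frac d{d+1}}\big).
\]
\end{theorem}

The original schedule $\beta_t=2\log(mt^2\pi^2/(6\delta))$ qualifies for all $m\ge1$ and $\delta\in(0,1)$. Gaussian noise and a growing schedule are hypotheses of the GP-UCB theorem quoted in the original proof. However, the original problem setup allows sub-Gaussian noise, and the original statement does not fix $\beta$. With the Lipschitz hypothesis as printed there, these cases hold as well.

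\begin{proposition}\label{prop:literal}
If $g\sim\mathrm{GP}(\mu,k)$ and $L\le C_g$ almost surely, then $R_T=0$ almost surely, for any noise and any schedule, whether or not $\cZ$ is bounded.
\end{proposition}

\begin{remark}
Proposition~\ref{prop:literal} shows that a deterministic Lipschitz bound makes the prior degenerate, which is why we prove Theorem~\ref{thm:main} under the weaker condition. The moment $\E[L^2]$ is finite for every prior on a finite set. It is also finite on a compact convex set under the derivative tail condition of \citet{srinivas}, which covers the squared exponential kernel and Mat\'ern kernels with $\nu>2$. We make no claim when an unbounded $L$ is combined with non-Gaussian noise. That case lies outside the original hypotheses.
\end{remark}

\begin{remark}
The convention $f(x_*)=g(z_*)$ cannot be dropped. Take $\cX=\cS=\cZ=[0,1]$, $\enc(x)=x$, $\dec(z)=(1+z)/2$ and $f(x)=x+\xi$ with $\xi\sim\mathcal N(0,1)$. Both original assumptions hold, yet $R_T\ge T/2$. Without the convention, our results bound the regret relative to $\min_{\hat Z}g$. Some growth of $\beta_t$ is also needed in Theorem~\ref{thm:main}, since a constant schedule can incur linear expected regret on a finite domain \citep{takeno24}.
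\end{remark}

\section{Conclusion}

The regret bound for \texttt{CageBO} follows from a single estimate on the volume where the confidence bound fails. In this proof, the term $\sqrt d\,T^{d/(d+1)}$ arises from using an exploration schedule that does not grow with the dimension. Under the modeling assumptions of \citet{xing}, post-decoding and the number of labeled decisions contribute no further term.

\appendix
\section{Appendix}
\subsection{Details of Theoretical Analysis}

We work in the setting of Section~\ref{sec:prelim}, under the following assumptions.

\begin{assumption}\label{asp:enc}
Latent points are codes of decisions, and $\|\enc(x)-\enc(x')\|_2\le C_p\|x-x'\|_2$ for all $x,x'\in\cX$, where $C_p>0$.
\end{assumption}

The only consequence we use is that $\hat Z$ has diameter at most $D=C_p\sqrt d$.

\begin{assumption}\label{asp:gp}
The function $g$ has law $\mathrm{GP}(\mu,k)$, and its Lipschitz constant $L$ satisfies $\E[L^2]\le C_g^2$.
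\end{assumption}

\begin{theorem*}[Restatement of Theorem~\ref{thm:main}]
Under Assumptions~\ref{asp:enc} and~\ref{asp:gp}, with Gaussian noise and any deterministic nondecreasing schedule $\beta_t\ge2\log t$,
\[
\E[R_T]\le\sqrt{C_\sigma(1+\beta_T)\,T\gamma_T}+8DC_g\,T^{\frac d{d+1}}.
\]
\end{theorem*}

\begin{proof}
Recall that $\ell_t=\LCB_t(z_t)$ and that $V_t$ is defined in \eqref{eq:V}. Split each term of \eqref{eq:regret} as
\[
g(z_t)-g(z_*)=\Delta_t+(g(z_t)-\ell_t)_+,\qquad \Delta_t=\min\{g(z_t),\ell_t\}-g(z_*).
\]

\emph{Step 1: $\Delta_t\le4DL\,V_t^{1/d}$.}
We may suppose that $\Delta_t>0$. Since $\Delta_t\le DL$, the number $s=\Delta_t/(4DL)$ lies in $(0,1)$. The ball $(1-s)z_*+sB$ lies in $B$, contains $z_*$, and has radius $sD$. For any $u$ in its interior, $\Pi(u)$ is at least as close to $u$ as $z_*$ is, so
\[
\|\Pi(u)-z_*\|_2\le2\|u-z_*\|_2<4sD.
\]
It follows that $g(\Pi(u))<g(z_*)+\Delta_t\le\ell_t$. Hence $V_t\ge s^d$, as claimed.

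\emph{Step 2: averaging the volume.}
For each fixed $z\in\hat Z$ we have $\ell_t\le\LCB_t(z)$, so \eqref{eq:law} and the Gaussian tail bound give
\[
\P[g(z)<\ell_t]\le\P\big[g(z)<\mu_t(z)-\sqrt{\beta_t}\,\sigma_t(z)\big]\le e^{-\beta_t/2}\le1/t.
\]
Take $z=\Pi(u)$ and average over $u\in B$. By Fubini's theorem, $\E[V_t]\le1/t$. Now use Step~1 with $V_t^{1/d}\le V_t^{1/(d+1)}$, then the Cauchy--Schwarz inequality, then Jensen's inequality with $2/(d+1)\le1$:
\[
\E[\Delta_t]\le4DC_g\Big(\E\big[V_t^{2/(d+1)}\big]\Big)^{1/2}\le4DC_g\,t^{-\frac1{d+1}}.
\]
Since $\sum_{t\le T}t^{-1/(d+1)}\le\frac{d+1}{d}T^{d/(d+1)}$, these terms sum to at most $8DC_g\,T^{d/(d+1)}$.

\emph{Step 3: the queried points.}
By \eqref{eq:law}, the conditional second moment of $g(z_t)-\ell_t$ is $(1+\beta_t)\sigma_t^2(z_t)$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:info} below give
\[
\E\sum_{t=1}^T(g(z_t)-\ell_t)_+\le\Big(T(1+\beta_T)\,\E\sum_{t=1}^T\sigma_t^2(z_t)\Big)^{1/2}\le\sqrt{C_\sigma(1+\beta_T)\,T\gamma_T}.
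\]
Adding the bounds of Steps 2 and 3 proves the theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:literal}]
Each increment $g(z)-g(z')$ is a bounded Gaussian variable, so it almost surely equals its mean $\mu(z)-\mu(z')$. In particular, $\mu$ is Lipschitz. Applying this on a countable dense subset of $\cZ$ and using continuity, we get that almost surely $g=\mu+\xi$ on all of $\cZ$, for a single random variable $\xi$. The kernel is therefore constant. By \eqref{eq:posterior}, $\LCB_t-\mu$ is then constant in $z$, whatever the observations and $\beta_t$ are. Thus $z_t$ minimizes $g$ over $\hat Z$, and every term of \eqref{eq:regret} vanishes.
\end{proof}

\noindent\textbf{Technical lemmas.}
The first lemma was used in Step~3. The second is not needed for the proof and only supports the convention that $g$ stays fixed.

\begin{lemma}[{\citealp[Lemmas 5.3 and 5.4]{srinivas}}]\label{lem:info}
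Every sequence $z_1,\dots,z_T\in\hat Z$ satisfies $\sum_{t=1}^T\sigma_t^2(z_t)\le C_\sigma\gamma_T$.
\end{lemma}

\begin{proof}
Posterior variances depend only on the locations, so we may treat $W=(z_1,\dots,z_T)$ as fixed. Let $v_t\in[0,1]$ be the variance of $g(z_t)$ given noisy observations at $z_1,\dots,z_{t-1}$. Conditioning also on the initial data can only reduce it, so $\sigma_t^2(z_t)\le v_t$. The determinant of a Gaussian covariance matrix is the product of the successive conditional variances, so $\det(K(W,W)+\sigma^2I)=\prod_t(\sigma^2+v_t)$. By concavity of the logarithm,
\[
\log(1+\sigma^{-2})\sum_{t=1}^T v_t\le\sum_{t=1}^T\log(1+\sigma^{-2}v_t)=\log\det\big(I+\sigma^{-2}K(W,W)\big)\le2\gamma_T.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:fixed}
Let $g$ and $g'$ be the latent objectives before and after a feasible point $\dec(z_t)$ is added to $\cD_f$. If $\cZ$ is connected and both functions are continuous, then $g=g'$.
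\end{lemma}

\begin{proof}
The difference $g-g'$ vanishes wherever $\dec(z)$ is feasible. Elsewhere it equals $f(a)-f(b)$ for two members $a,b$ of the enlarged finite set $\cD_f$. A continuous function with finitely many values on a connected set is constant, and this one vanishes at $z_t$.
\end{proof}

\end{document}
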